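\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{probdefinition}{Problem Definition}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\NPC}{\ensuremath{\mathsf{NP}}-complete\xspace}
\newcommand{\GMB}{\textsc{Gerrymandering Bribery}\xspace}
\newcommand{\RGMB}{\textsc{Reverse Gerrymandering Bribery}\xspace}
\newcommand{\MGM}{\textsc{Minimum Gerrymandering}\xspace}
\newcommand{\MRGM}{\textsc{Minimum Reverse Gerrymandering}\xspace}
\newcommand{\VC}{\textsc{Vertex Cover}\xspace}
\newcommand{\DCP}{\textsc{2-Disjoint Connected Partitioning}\xspace}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}

\title{Gerrymandering by Bribery:\\ Short Hardness Proofs from Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

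\begin{document}
\maketitle

\begin{abstract}
Dey (2019) introduced four problems in which a briber pays to move voters between the existing districts of a plurality election. The main result of that paper is that all four are \NPC, also under strong restrictions, and its proof uses four reductions from two problems. We prove the whole result by three short reductions from \VC. With non-uniform costs and no connectivity requirement, two alternatives suffice for hardness. With unit costs and connected districts, two alternatives and two districts suffice, even on a bipartite graph. With unit costs and an unbounded number of alternatives, one construction gives hardness both without the connectivity requirement and on paths, hence on trees.
\end{abstract}

\section{Introduction}

In a district based election, each district holds a plurality vote, and the alternative that carries the most districts is elected. The outcome thus depends on where the voters are placed. Dey~\cite{Dey19} asked how hard it is for a briber to exploit this when the districts already exist and every transfer of a voter must be paid for. The districts may or may not have to be connected in a graph on the voters, and the costs may or may not be uniform. This gives four problems.

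The main result of~\cite{Dey19} is that all four problems are \NPC, even in restricted settings. It is stated there as Theorems 1--4 and Corollaries 1--2. We give a simpler proof of each of these statements, and we keep their numbering.

\subsection{Motivation}

In the unit cost problems no move can be forbidden by pricing it out of reach, and much of the original construction serves to limit what the briber can do. The reductions for Theorems 2 and 4 of~\cite{Dey19} start from \textsc{Exact Cover by 3-Sets}. Each gives every rival alternative a family of extra districts that are too large for the briber to overturn, and the second adds a gadget in which seven voters move together. The first also bounds, by the budget, the number of districts in which a rival is unseated. That step needs care, because one move can unseat rivals both where the voter leaves and where she arrives.

The reduction for two alternatives and two districts starts from \DCP, whose hardness needs a reduction of its own~\cite{HPW09}. To an $n$-vertex instance it adds a companion voter for each non-terminal and two paths of more than $10n$ voters. We show that none of this is needed.

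\subsection{Contribution}

Table~\ref{tab:summary} lists the results. The only outside fact used to prove them is the \NP-hardness of \VC. Two observations account for most of the simplification.

\begin{enumerate}
\item \emph{Count only arrivals.} If an edge is represented by more rival alternatives than the budget, then one of these rivals keeps all its voters in place. Only a voter who arrives from elsewhere can unseat it, so the destinations of the moves cover the edges. No district has to be protected from the briber. The argument ignores connectivity, so one instance proves both Theorem~\ref{thm:mrgm} and Theorem~\ref{thm:path}.

\item \emph{Make the budget equal to the deficit.} If the favorite alternative must make up $s$ votes in a district with $s$ moves, then every move must gain a vote. Every voter whose move would lose a vote is therefore fixed in place. This gives Theorem~\ref{thm:two} without an intermediate partitioning problem.
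\end{enumerate}

For Theorem~\ref{thm:rgmb} the gain is smaller. We keep Dey's packing argument, but dispense with the element districts and the preliminary padding of the input.

The same constructions also handle the co-winner variant. They further show that both unit cost problems are hard when parameterized by the budget, which is one of the questions raised at the end of~\cite{Dey19}.

\begin{table}[t]
\centering\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{5.6cm}|>{\raggedright\arraybackslash}p{6.6cm}|l|}
\hline
Problem & \NPC even with & Result\\
\hline
\RGMB & 2 alternatives & Theorem~\ref{thm:rgmb}\\
\hline
\MRGM & 2 voters per alternative (unboundedly many alternatives) & Theorem~\ref{thm:mrgm}\\
\hline
\MGM & 2 alternatives, 2 districts, bipartite graph & Theorem~\ref{thm:two}\\
 & a path (unboundedly many alternatives) & Theorem~\ref{thm:path}\\
\hline
\GMB & 2 alternatives, 2 districts, bipartite graph & Corollary~\ref{cor:two}\\
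 & a path (unboundedly many alternatives) & Corollary~\ref{cor:path}\\
\hline
\end{tabular}
\caption{The hardness results. Where we have paths, \cite{Dey19} has trees.}\label{tab:summary}
\end{table}

\subsection{Related Work}

The closest work is~\cite{Dey19}, from which we take two ideas. The first is to let districts compete for voters who have few affordable destinations. The second is to represent covering constraints by tied rivals, so that one arriving voter unseats all the rivals in a district. Our comparisons refer to the arXiv paper; we have not been able to consult the later version~\cite{Dey23}.

Gerrymandering over graphs, with districts drawn from scratch, is due to Cohen-Zemach et al.~\cite{CLR18}, and reverse gerrymandering to Lev and Lewenberg~\cite{LL19}. For districts drawn from scratch, Ito et al.~\cite{IKKO19} proved hardness with two alternatives and two districts on $K_{2,n}$, using weighted vertices. Bentert et al.~\cite{BKN21} and Gupta et al.~\cite{GJPRS21} proved hardness on paths. Bentert et al.\ fix the favorite's score by isolated voters and use a private alternative for each vertex, and we do likewise. Dippel et al.~\cite{DDNRV24} gave reductions from \textsc{Independent Set} and \textsc{Connected Vertex Cover}. The latter uses a vertex--edge incidence graph with pendant voters, as our Theorem~\ref{thm:two} does, but has unboundedly many alternatives and districts. Stoica et al.~\cite{SCDG19} proved a fair districting problem hard for two alternatives and two districts, again through \DCP. Taking more copies of an object than the budget can affect, and expressing a covering condition through connectivity, are both standard devices.

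\section{Preliminaries and Problem Definitions}

\subsection{Voting Setting}

Let $\mathcal A$ be a set of alternatives and $\mathcal V$ a set of voters. Each voter ranks $\mathcal A$ and \emph{votes for} her top choice. The rest of her ranking plays no role, and may be filled in arbitrarily in our constructions. The voters are partitioned into nonempty labeled \emph{districts}. An alternative \emph{wins} a district if no alternative has more votes there. Thus, as in the formal definitions of~\cite{Dey19}, a tied district counts for each of its winners.

The \emph{score} of an alternative is the number of districts it wins. An alternative can win only districts in which it has a vote, so its score is at most its number of voters. It is the \emph{unique winner} of the election if its score exceeds every other score, and a \emph{co-winner} if no score exceeds its own.

When the partition is changed, we write $P'$ for what the district $P$ becomes. The voters in $P'\setminus P$ \emph{enter} $P$, and a voter \emph{moves} if she enters some district. Voters who do not move cost nothing.

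\subsection{Problem Definition}

The following problems are those of~\cite{Dey19}.

\begin{probdefinition}[\GMB]
The input is an election as above, a graph $\GG$ on $\mathcal V$ in which each district is connected, a positive cost for moving each voter to each other district, a budget $\BB$, and an alternative $c$. Can moves of total cost at most $\BB$ make $c$ the unique winner, with all the resulting districts connected in $\GG$?
\end{probdefinition}

\begin{probdefinition}[\MGM]
This is \GMB with every move costing $1$.
\end{probdefinition}

\begin{probdefinition}[\RGMB]
This is \GMB without the graph and the connectivity requirement.
\end{probdefinition}

\begin{probdefinition}[\MRGM]
This is \RGMB with every move costing $1$.
\end{probdefinition}

Costs and budgets are given as rational numbers. The new partition is a certificate, so all four problems lie in \NP and only hardness has to be proved.

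\section{Results: Algorithmic Hardness}

All three reductions start from the following \NPC problem~\cite{Karp72}.

\begin{probdefinition}[\VC]
Given a simple graph $H=(U,F)$ on $n$ vertices and an integer $t$ with $1\le t<n$, is there a set of at most $t$ vertices that meets every edge?
\end{probdefinition}

Fix such an instance and put $s=n-t$. By taking complements, $H$ has a vertex cover of size at most $t$ if and only if it has an independent set of size $s$. Each election below can be written down in time polynomial in $n$. We start with non-uniform costs.

\begin{theorem}\label{thm:rgmb}
\RGMB is \NPC for elections with $2$ alternatives.
\end{theorem}

\begin{proof}
The alternatives are $c$ and $y$, and the districts are as follows.
\begin{align*}
P_u\ \ (u\in U)&:\quad 1\text{ voter for }c\text{ and }\deg(u)+1\text{ voters for }y,\\
D_0&:\quad 1\text{ voter for }c\text{, and a further voter }v_e\text{ for }c\text{ for each }e\in F,\\
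D_1,\dots,D_t&:\quad 1\text{ voter for }c\text{ each.}
\end{align*}
Let $\BB=|F|$. Moving $v_e$ to $P_u$ costs $1$ if $u\in e$, and every other move costs $\BB+1$. So the briber can send each $v_e$ to either end of $e$ or leave her in place, and can do nothing else.

Whatever the briber does, $c$ alone wins every $D_i'$, and $y$ wins every $P_u'$. Moreover, $c$ ties in $P_u'$ exactly when all the voters $v_e$ with $u\in e$ enter $P_u$. Let $I$ be the set of such vertices $u$. The scores of $c$ and $y$ are $t+1+|I|$ and $n$, so $c$ is the unique winner if and only if $|I|\ge s$.

The set $I$ is independent, since no $v_e$ goes to both ends of $e$. Conversely, given an independent set $J$ of size $s$, send each $v_e$ to the end of $e$ in $J$, if there is one. Then $I\supseteq J$.
\end{proof}

We turn to unit costs, where any voter can be moved anywhere.

\begin{theorem}\label{thm:mrgm}
\MRGM is \NPC, even if every alternative has exactly $2$ voters.
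\end{theorem}

\begin{proof}
The alternatives are $c$, two alternatives $a_u,b_u$ for each vertex $u$, and $t+1$ alternatives $e_0,\dots,e_t$ for each edge $e$. Let $\BB=t$, and take the following districts.
\begin{align*}
C_1,\ C_2&:\quad 1\text{ voter for }c\text{ each},\\
P_u\ \ (u\in U)&:\quad 1\text{ voter for }a_u\text{ and }1\text{ voter for each }e_j\text{ with }u\in e,\\
R_u\ \ (u\in U)&:\quad 1\text{ voter for }a_u\text{ and }2\text{ voters for }b_u.
\end{align*}

Let $X$ be a vertex cover of size at most $t$. For each $u\in X$, move the voter for $a_u$ in $R_u$ to $P_u$. Then $a_u$ alone wins $P_u'$ for $u\in X$, so every $e_j$ loses at least one of its two districts. For every $u$, only $b_u$ wins $R_u'$, so $a_u$ and $b_u$ also score at most $1$. As $c$ scores $2$, it is the unique winner.

Conversely, suppose that at most $t$ moves make $c$ the unique winner. Let
\[
X=\{u\in U:\text{ some voter enters }P_u\},
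\]
so that $|X|\le t$. Suppose that an edge $e=\{u,w\}$ has no end in $X$. One of the $t+1$ alternatives $e_j$ has neither of its voters moved. Since nobody enters $P_u$ or $P_w$, no alternative has more than one vote in $P_u'$ or in $P_w'$. Hence this $e_j$ wins both districts. But $c$ has only two voters and scores at most $2$, a contradiction. So $X$ is a vertex cover.
\end{proof}

When districts must be connected, the graph on the voters can take over the role of the edge alternatives.

\begin{theorem}\label{thm:two}
\MGM is \NPC for elections with $2$ alternatives and $2$ districts, even if the graph on the voters is bipartite.
\end{theorem}

\begin{proof}
The voters are the vertices and the edges of $H$, two more voters $p$ and $q$, a set $L$ of $s+1$ voters, and a set $M$ of $|F|+2$ voters. In $\GG$, join each $e\in F$ to its two ends, join $p$ to all of $U\cup L$, and join $q$ to all of $U\cup M$. The graph is bipartite, with $\{p,q\}\cup F$ as one side. The votes, districts and budget are
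\begin{align*}
\text{voters for }c&:\ \{p\}\cup U\cup M, & P_1&=\{p\}\cup L, & \BB&=s,\\
\text{voters for }y&:\ \{q\}\cup F\cup L, & P_2&=\{q\}\cup U\cup F\cup M.
\end{align*}
Both districts are connected, and $y$ leads in $P_1$ by exactly $s$ votes.

Let $I$ be an independent set of size $s$, and move $I$ to $P_1$. Then $P_1'$ is a star centered at $p$, and it is tied. The district $P_2'$ is connected, because $q$ is adjacent to all of $M\cup(U\setminus I)$ and every $e\in F$ has an end in $U\setminus I$. Only $c$ wins $P_2'$, since $|M|>|F|+1$. So $c$ scores $2$ and $y$ scores $1$.

Conversely, suppose that at most $s$ moves make $c$ the unique winner and leave both districts connected. Then $c$ must at least tie in $P_1'$, since otherwise $c$ scores at most $1$ and $y$ at least $1$. Each move changes the lead of $y$ in this district by one. So there are exactly $s$ moves, and each brings in a voter for $c$ or takes out a voter for $y$. In particular, $p$, $q$ and the voters in $F$ do not move.

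No voter in $L\cup M$ moves either, since she would have no neighbor in her new district, which also contains $p$ or $q$. Hence the moved voters form a set $I\subseteq U$ of size $s$. An edge $e$ with both ends in $I$ would have no neighbor in $P_2'$, which contains both $e$ and $q$. So $I$ is independent.
\end{proof}

Unit costs are a special case of general costs, which gives the following.

\begin{corollary}\label{cor:two}
\GMB is \NPC for elections with $2$ alternatives and $2$ districts, even if the graph on the voters is bipartite.
\end{corollary}

Trees need no new construction.

\begin{theorem}\label{thm:path}
\MGM is \NPC on paths, and hence on trees.
\end{theorem}

\begin{proof}
Arrange the voters of Theorem~\ref{thm:mrgm} on a path, district by district. Put each $R_u$ directly after $P_u$, with the two voters for $a_u$ adjacent:
\[
c\ \big|\ c\ \big|\ \cdots\ \big|\
\underbrace{\cdots\ e_0\ \cdots\ e_t\ \cdots\ a_u}_{P_u}\ \big|\
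\underbrace{a_u\ b_u\ b_u}_{R_u}\ \big|\ \cdots
\]
Each move made for a vertex cover shifts the boundary between $P_u$ and $R_u$ by one place, so all districts remain connected. The converse was proved for arbitrary new partitions, connected or not.
\end{proof}

\begin{corollary}\label{cor:path}
\GMB is \NPC on paths, and hence on trees.
\end{corollary}

This completes the proof of the main result. Dey remarks, without giving details, that it also holds for co-winners. Here the changes are small.

\begin{corollary}\label{cor:cowinner}
Theorems~\ref{thm:rgmb}--\ref{thm:path} and Corollaries~\ref{cor:two}--\ref{cor:path} remain true if $c$ only has to be a co-winner, with ``exactly $2$ voters'' in Theorem~\ref{thm:mrgm} read as ``at most $2$ voters''.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:rgmb}, delete $D_t$. The scores become $t+|I|$ and $n$, so $c$ is a co-winner if and only if $|I|\ge s$.

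In Theorems~\ref{thm:mrgm} and~\ref{thm:path}, delete $C_1$. The moves for a vertex cover give $c$ score $1$ and every rival score at most $1$. In the converse, an uncovered edge still yields a rival of score $2$, while $c$ has only one voter.

In Theorem~\ref{thm:two}, take $|L|=s$, and let $M$ consist of $n+s+1$ voters for $y$. After at most $s$ moves, $P_2'$ has at least $n+2$ voters for $y$, while $c$ has only $n+1$ voters in all. So only $y$ wins $P_2'$, and $c$ is a co-winner if and only if it alone wins $P_1'$. This again requires the lead of $y$, now $s-1$, to drop by $s$. The analysis of the moves and of connectivity is unchanged.
\end{proof}

Finally, in both unit cost constructions the budget is the size of the set sought. We use the facts that \textsc{Independent Set} is $\mathsf{W}[1]$-hard and \textsc{Hitting Set} is $\mathsf{W}[2]$-hard when parameterized by solution size~\cite[Chapter 13]{CFK15}. Here \textsc{Hitting Set} is \VC with $F$ an arbitrary family of nonempty subsets of $U$.

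\begin{corollary}\label{cor:param}
With the budget as parameter, \MGM is $\mathsf{W}[1]$-hard for $2$ alternatives and $2$ districts. If the numbers of alternatives and districts are unbounded, then \MRGM is $\mathsf{W}[2]$-hard for this parameter, and so is \MGM on paths.
\end{corollary}

\begin{proof}
The first claim holds because $\BB=s$ in Theorem~\ref{thm:two}.

For the others, pad each set of a \textsc{Hitting Set} instance with new private elements until all sets have the same size $d\ge2$. This preserves the answer, since a new element can be traded for an old element of its set. Apply the construction of Theorems~\ref{thm:mrgm} and~\ref{thm:path}, with $\BB=t$ and with $d$ one-voter districts for $c$ in place of two. The moves for a hitting set give $c$ score $d$ and every rival score at most $d-1$. Conversely, if $X$ misses a set $e$, then some $e_j$ with no moved voter wins all its $d$ districts, while $c$ scores at most $d$.
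\end{proof}

\section{Conclusion}

The hardness results of~\cite{Dey19} follow from three direct encodings of a graph. An edge is a voter wanted by two districts, or a rival who must be unseated in one of two districts, or a voter who must keep one of two neighbors. The last two encodings also show that, unless $\mathsf{FPT}=\mathsf{W}[1]$, Dey's polynomial time algorithms for unit costs and constant budget cannot be made fixed-parameter tractable in the budget. Like the original reductions, ours use districts of unequal sizes, as the model permits. We leave open whether equally short proofs exist when all districts must have nearly the same size.

\end{document}
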